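# A conductance criterion for the parameters of a parallel hybrid extragradient algorithm on different subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two control sequences of a parallel hybrid Mann-extragradient algorithm for pseudomonotone equilibrium problems and nonself-nonexpansive mappings on different subsets of a Hilbert space. We attach an electrical network to the sequences and prove strong convergence, with a residual estimate, whenever its effective conductance is infinite. For arbitrary sequences, this condition is also necessary for convergence on all admissible problems, provided that convergence is required either from every warm start, or from the standard start for all termwise smaller sequences. For sequences of bounded variation, neither proviso is needed. In general, the condition depends on the order of the terms.

## 1. INTRODUCTION

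Throughout, $H$ is a real Hilbert space. For a closed convex set $C\subset H$ and a bifunction $f:C\times C\to\mathbb R$ vanishing on the diagonal, the associated equilibrium problem has the solution set
$$EP(f)=\{x\in C: f(x,y)\ge 0\ \text{for all } y\in C\}.$$
Pseudomonotone problems are commonly treated by the extragradient method [2, 3]. Strong convergence is then enforced by hybrid projections, which go back to Haugazeau [4]; see also [5].

In 2003, Nakajo and Takahashi [6] applied these projections to a nonexpansive mapping $S:C\to C$:
$$\begin{cases}u_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ C_n=\{v\in C:\|u_n-v\|\le\|x_n-v\|\},\\ Q_n=\{v\in C:\langle x_0-x_n,v-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}$$
They obtained strong convergence when $\sup_n\alpha_n<1$.

Hieu, Muu and Anh [7] treated finite families of bifunctions and mappings on one set by keeping the farthest of several points computed in parallel; see also [8]. The paper [1] gives each bifunction and each mapping its own domain. Its Mann-type algorithm damps the fixed point step by $1-\alpha_n$ and the equilibrium step by $1-\beta_n$. By [1, Theorem 3.5], it converges strongly if
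$$\limsup\alpha_n<1,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1. \tag{1.1}$$

Weaker hypotheses are known for non-hybrid iterations, such as Groetsch's divergent series condition [9] and Tseng's quasi-cyclic order [10]. For Haugazeau's method, Pang [11] obtained rates under a linear error bound, together with examples of slow convergence. These results do not cover two independent weights that may become small at different times.

In this paper, we ask how far (1.1) can be weakened. Put $a_n=1-\alpha_n$, $b_n=1-\beta_n$, $A_0=B_0=0$ and
$$A_n=a_n^2+\frac{A_{n-1}}{1+A_{n-1}+B_{n-1}},\qquad B_n=b_n^2+\frac{B_{n-1}}{1+A_{n-1}+B_{n-1}},\qquad \Gamma_n=\sum_{k=1}^nA_kB_k. \tag{1.2}$$
We prove that (1.1) can be replaced by
$$\Gamma_\infty=\infty. \tag{1.3}$$

Whenever (1.3) fails, we construct two problems on which no weak cluster point is a solution.

- The first uses the given sequences, two different subsets and a warm start, that is, the projection of the anchor onto a closed convex set containing the solutions.
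- The second lies in $\mathbb R^4$ and uses the standard start of [1], with termwise smaller sequences. If the given sequences have bounded variation, they need not be changed.

Thus (1.3) is the weakest sufficient condition for the algorithm of [1] that is preserved when $\alpha_n$ and $\beta_n$ are decreased.

## 2. PRELIMINARIES

The metric projection onto a nonempty closed convex set $C$ is nonexpansive and satisfies, for $x\in H$ and $v\in C$,
$$\langle x-P_Cx,v-P_Cx\rangle\le0,\qquad \|P_Cx-v\|^2\le\|x-v\|^2-\|x-P_Cx\|^2. \tag{2.1}$$

We use the conditions of [1] on a bifunction $f:C\times C\to\mathbb R$:

(i) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$, with constants $c_1,c_2>0$;

(iii) each $f(x,\cdot)$ is convex and subdifferentiable;

(iv) $f$ is jointly weakly continuous.

Under these conditions $EP(f)$ is closed and convex. If $\Phi$ is convex, differentiable and weakly continuous, then $f(x,y)=\Phi(y)-\Phi(x)$ satisfies (i)–(iv) for all $c_1,c_2>0$.

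**Lemma 2.1** ([3]; [1, Lemma 2.4]). *Let $f$ satisfy (i)–(iv), and let $x\in C$ and $\rho>0$. Let $y$ minimize $\frac12\|\cdot-x\|^2+\rho f(x,\cdot)$ on $C$, and let $z$ minimize $\frac12\|\cdot-x\|^2+\rho f(y,\cdot)$ on $C$. Then, for $v\in C$ and $p\in EP(f)$,*
$$\rho[f(x,v)-f(x,y)]\ge\langle y-x,y-v\rangle,$$
$$\|z-p\|^2\le\|x-p\|^2-(1-2\rho c_1)\|x-y\|^2-(1-2\rho c_2)\|y-z\|^2.$$

**Lemma 2.2** (Demiclosedness principle; [1, Lemma 2.5]). *If $S:C\to H$ is nonexpansive, $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$, then $Sv=v$.*

Let $a_n,b_n\in(0,1)$. For a real sequence $t=\{t_k\}$ and $1\le n\le\infty$, define
$$\mathcal E_n(t)=\sum_{k=1}^n\big[a_k^2t_k^2+b_k^2(1-t_k)^2+(t_{k+1}-t_k)^2\big].$$
This is the energy of the potential $t$ in the following network. Consecutive integers are joined by unit conductances, and each $k$ is joined to terminals at potentials $0$ and $1$ by conductances $a_k^2$ and $b_k^2$. The next lemma says that (1.3) means infinite effective conductance between the terminals. Its proof is the classical star–triangle transformation [12].

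**Lemma 2.3.**

(a) *$\mathcal E_n(t)\ge\Gamma_n/4$ for every $t$ and $n$.*

(b) *If $\Gamma_\infty<\infty$, then $\mathcal E_\infty(t)<\infty$ for some sequence $t$ in $[0,1]$, and $\sum_n\min\{a_n,b_n\}^2<\infty$.*

*Proof.* For $A,B\ge0$, we have
$$\min_{s\in\mathbb R}\big[As^2+B(1-s)^2+(\tau-s)^2\big]=\frac{AB+A\tau^2+B(1-\tau)^2}{1+A+B}.$$
Induction and (1.2) therefore give
$$\min_{t_1,\dots,t_n}\mathcal E_n(t)=\sum_{k=1}^n\frac{A_kB_k}{1+A_k+B_k}+\frac{A_nt_{n+1}^2+B_n(1-t_{n+1})^2}{1+A_n+B_n}.$$
Since $A_k+B_k\le3$, assertion (a) follows.

Taking $t_{n+1}=0$ shows that $\min\mathcal E_n\le\Gamma_n+1$. Truncation to $[0,1]$ does not increase $\mathcal E_n$. Hence a diagonal subsequence of truncated minimizers converges pointwise to some $t$ with $\mathcal E_\infty(t)\le\Gamma_\infty+1$. Finally, $a_k^2t_k^2+b_k^2(1-t_k)^2\ge\frac12\min\{a_k,b_k\}^2$. ∎

## 3. MAIN RESULTS

An *admissible problem* consists of a Hilbert space $H$, an anchor $x_0\in H$, and:

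- nonempty closed convex sets $U_1,\dots,U_N,V_1,\dots,V_M\subset H$;
- bifunctions $f_i$ on $U_i\times U_i$ satisfying (i)–(iv) with common constants $c_1,c_2$;
- nonexpansive mappings $S_j:V_j\to H$;
- a number $\rho>0$ with $\lambda:=1-2\rho\max\{c_1,c_2\}>0$.

We require that $\mathcal F=\bigcap_iEP(f_i)\cap\bigcap_j\operatorname{Fix}(S_j)$ be nonempty.

**Algorithm 3.1.**

**Step 0.** Fix $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ and a closed convex set $D\supset\mathcal F$. Put $x_1=P_Dx_0$ and $n=1$.

**Step 1.** For each $i$, compute
$$y_{i,n}=\operatorname*{argmin}_{y\in U_i}\{\tfrac12\|y-P_{U_i}x_n\|^2+\rho f_i(P_{U_i}x_n,y)\},$$
$$z_{i,n}=\operatorname*{argmin}_{y\in U_i}\{\tfrac12\|y-P_{U_i}x_n\|^2+\rho f_i(y_{i,n},y)\}.$$

**Step 2.** Let $z_n$ be a point $z_{i,n}$ farthest from $x_n$, and put $w_n=\beta_nx_n+(1-\beta_n)z_n$.

**Step 3.** For each $j$, put $v_{j,n}=P_{V_j}w_n$ and $u_{j,n}=\alpha_nx_n+(1-\alpha_n)S_jv_{j,n}$.

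**Step 4.** Let $j_n$ maximize $\|u_{j,n}-x_n\|^2+\|v_{j,n}-x_n\|^2$. Put $u_n=u_{j_n,n}$ and $v_n=v_{j_n,n}$.

**Step 5.** Put $x_{n+1}=P_{C_n\cap Q_n}x_0$, where
$$C_n=\{v\in V_{j_n}:\|u_n-v\|^2+\|v_n-v\|^2\le2\|x_n-v\|^2\},$$
$$Q_n=\{v\in V_{j_n}:\langle x_0-x_n,v-x_n\rangle\le0\}.$$
Increase $n$ by one and return to Step 1.

Ties may be broken arbitrarily. We call any choice of $D$ a *warm start*. The choice $D=H$, for which $x_1=x_0$, is the *standard start* and gives [1, Algorithm 3.1]. We omit the stopping test of [1], since the next lemma shows that $x_{n+1}=x_n$ occurs only at a solution.

Write $x^*=P_{\mathcal F}x_0$, $d=\|x^*-x_0\|$ and $s_n=\|x_{n+1}-x_n\|$. Define the residuals
$$g(x)=\max_j\max\{\|x-P_{V_j}x\|,\ \|x-S_jP_{V_j}x\|\},\qquad h_n=\max_i\|z_{i,n}-x_n\|.$$
The function $g$ is $2$-Lipschitz and vanishes at $x^*$. The following lemma is a quantitative form of the usual argument for hybrid methods [1, 6].

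**Lemma 3.2.** *Algorithm 3.1 is well defined, $\|x_n-x^*\|\le d$, and*
$$\sum_ns_n^2\le d^2,\qquad a_ng(x_n)\le6s_n,\qquad \lambda b_nh_n^2\le18ds_n. \tag{3.1}$$
*If $\inf_n\max\{g(x_n),h_n\}=0$, then $x_n\to x^*$ strongly.*

*Proof.* For $p\in\mathcal F$, Lemma 2.1 and (2.1) give
$$\begin{aligned}\|x_n-p\|^2-\|z_{i,n}-p\|^2&\ge\lambda\big(\|x_n-P_{U_i}x_n\|^2+\|P_{U_i}x_n-y_{i,n}\|^2+\|y_{i,n}-z_{i,n}\|^2\big)\\&\ge\tfrac\lambda3\|x_n-z_{i,n}\|^2.\end{aligned} \tag{3.2}$$
Thus $z_n,w_n,v_{j,n},u_{j,n}$ are no farther from $p$ than $x_n$ is, and $\mathcal F\subset C_n$. By (2.1) and induction, $\mathcal F\subset Q_n$. Both sets are closed and convex, so the algorithm is well defined.

Since $x_{n+1},x^*\in Q_n$,
$$\|x_n-x_0\|^2+s_n^2\le\|x_{n+1}-x_0\|^2,\qquad \|x_n-x_0\|^2+\|x_n-x^*\|^2\le d^2. \tag{3.3}$$
In particular, $\sum s_n^2\le d^2$.

By Step 4, the inclusion $x_{n+1}\in C_n$ and the triangle inequality in $H\times H$, every $j$ satisfies
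$$\big(\|u_{j,n}-x_n\|^2+\|v_{j,n}-x_n\|^2\big)^{1/2}\le2\sqrt2\,s_n\le3s_n.$$
By (2.1), both $\|x_n-P_{V_j}x_n\|$ and $\|P_{V_j}x_n-v_{j,n}\|$ are then at most $3s_n$. Since also $a_n\|S_jv_{j,n}-x_n\|\le3s_n$, we obtain $a_ng(x_n)\le6s_n$. Moreover, (3.2) and convexity yield
$$\tfrac\lambda3b_nh_n^2\le\|x_n-x^*\|^2-\|v_n-x^*\|^2\le2d\|x_n-v_n\|\le6ds_n.$$
This proves (3.1).

For the last assertion, choose indices $n_k$, not necessarily distinct, along which both residuals tend to zero and $x_{n_k}\rightharpoonup\bar x$. Lemma 2.2, applied to $P_{V_j}x_{n_k}$, gives $\bar x\in\operatorname{Fix}(S_j)$ for every $j$.

For $p=x^*$, the left side of (3.2) is at most $2dh_n$. Hence $P_{U_i}x_{n_k}-x_{n_k}\to0$ and $y_{i,n_k}-x_{n_k}\to0$. The first inequality of Lemma 2.1 and condition (iv) now give $\bar x\in EP(f_i)$ for every $i$.

Therefore $d\le\|\bar x-x_0\|\le\lim_n\|x_n-x_0\|$, and (3.3) implies $x_n\to x^*$. ∎

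**Theorem 3.3.** *For every admissible problem and every warm start,*
$$\min_{1\le k\le n}\max\{g(x_k),h_k\}\le\frac{7d}{\sqrt\lambda\,\Gamma_n^{1/4}}. \tag{3.4}$$
*In particular, $\Gamma_\infty=\infty$ implies that $x_n\to x^*$ strongly.*

*Proof.* Let $\delta$ be the left side of (3.4). Then $\delta\le2d$, and we may assume $\delta>0$. Put $t_k=\min\{1,g(x_k)/\delta\}$. We have
$$|t_{k+1}-t_k|\le2s_k/\delta,\qquad a_kt_k\le6s_k/\delta.$$
If $k\le n$ and $t_k<1$, then $h_k\ge\delta$. Thus $b_k(1-t_k)\le18ds_k/(\lambda\delta^2)$ for every $k\le n$. Lemma 2.3 and (3.1) give
$$\frac{\Gamma_n}4\le\mathcal E_n(t)\le\frac{40d^2}{\delta^2}+\frac{324d^4}{\lambda^2\delta^4}\le\frac{484d^4}{\lambda^2\delta^4}.$$
This proves (3.4), and Lemma 3.2 gives the convergence. ∎

We turn to the converse. In the first construction, two different subsets steer the iterates along a prescribed potential of finite energy, so that the constraint defining $C_n$ never affects the projection.

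**Theorem 3.4.** *Suppose that $\Gamma_\infty<\infty$. There are an admissible problem with $N=1$, $M=2$ and a warm start for which Algorithm 3.1, run with the given sequences, has no weak cluster point in $\mathcal F$.*

*Proof.* Take $t$ from Lemma 2.3(b), and let $\varepsilon_k>0$ be the square root of the $k$th term of $\mathcal E_\infty(t)$. Put $\sigma_n=\sup_k2^{-|n-k|}\varepsilon_k$. Then
$$\sigma_n\ge\varepsilon_n,\qquad \tfrac12\le\sigma_{n+1}/\sigma_n\le2,\qquad\sum_n\sigma_n^2<\infty.$$

*Part 1: the trajectory.* Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables. Let $G$ be the complex $L^2$ space of their probability space, regarded as a real Hilbert space. The unit vectors
$$G_n=\exp\Big(4\sqrt{-1}\sum_{k<n}\sigma_k(\zeta_k+\zeta_{k+1})\Big)$$
satisfy
$$\langle G_n,G_m\rangle=\exp\Big(-16\sum_{k=n}^{m-1}\sigma_k^2-16\sum_{k=n}^{m-2}\sigma_k\sigma_{k+1}\Big),\qquad m>n.$$
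With $\{e_n\}$ the standard basis of $\ell^2$, define the unit vectors
$$W_n=(1+\sigma_n^2)^{-1/2}\big((\cos t_n)G_n,\ (\sin t_n)G_n,\ \sigma_ne_n\big)\in G\times G\times\ell^2.$$
For $m>n$, put
$$\Delta(n,m)=-\log\langle W_n,W_m\rangle=-\log\frac{\cos(t_m-t_n)\,\langle G_n,G_m\rangle}{\sqrt{(1+\sigma_n^2)(1+\sigma_m^2)}}.$$
We have $-\log\cos s\le s^2$ for $|s|\le1$, and $\sigma_k\sigma_{k+1}\ge\frac25(\sigma_k^2+\sigma_{k+1}^2)$. Consequently,
$$0<\Delta(k,k+1)\le20\sigma_k^2,\qquad \Delta(n,m)\ge22\sum_{k=n}^{m-1}\sigma_k^2\quad(m\ge n+2).$$

The numbers $R_n=\exp\sum_{k<n}\Delta(k,k+1)$ are therefore strictly increasing and bounded. The vectors $Y_n=R_nW_n$ satisfy
$$\begin{aligned}\langle Y_n,Y_{n+1}\rangle&=R_n^2,\\ \langle Y_n,Y_m\rangle&\le e^{-2\sigma_n^2}R_n^2&&(m\ge n+2),\\ \langle Y_n,Y_m\rangle&\le R_{n-1}R_n&&(m<n).\end{aligned} \tag{3.5}$$

In $H=\mathbb R\times(G\times G\times\ell^2)$, define
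$$x_0=(1,0),\qquad X_n=(1,Y_n),\qquad x_n=\frac{X_n}{1+R_n^2}\quad(n\ge1).$$
Thus $x_n$ is the projection of $x_0$ onto the segment $[0,X_n]$, and $\langle x_0-x_n,x_n\rangle=0$. By (3.5), and because $u\mapsto(1+e^{2u})^{-1}$ is $\frac12$-Lipschitz,
$$s_n^2=\|x_{n+1}-x_n\|^2=\frac1{1+R_n^2}-\frac1{1+R_{n+1}^2}\le10\sigma_n^2.$$

*Part 2: the problem.* Let $V_1$ be the closed convex hull of $0$ and the $X_m$ with $m$ even. Define $V_2$ in the same way with $m$ odd. Consider the unit vectors
$$\xi=(0,0,G_1,0),\qquad\eta=(0,(\sin1)G_1,-(\cos1)G_1,0).$$
For $\kappa\in(0,1)$, to be chosen below, let $S_1,S_2$ be the restrictions to $V_1,V_2$ of the nonexpansive mapping $Sx=x-\kappa\langle x,\xi\rangle\xi$. Let $U_1=H$ and
$$f_1(x,y)=\frac{\kappa}{2\rho(1-\kappa)}\big(\langle y,\eta\rangle^2-\langle x,\eta\rangle^2\big).$$
Step 1 then maps $x$ to $x-\kappa\langle x,\eta\rangle\eta$.

Put $\omega_n=R_n(1+\sigma_n^2)^{-1/2}\langle G_n,G_1\rangle$. Then $\inf_n\omega_n>0$, $\omega_n\le R_n$, and
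$$\langle X_n,\xi\rangle=\omega_n\sin t_n,\qquad\langle X_n,\eta\rangle=\omega_n\sin(1-t_n).$$
Hence an inequality $\langle v,\xi+\eta\rangle\ge c_0\|v\|$, with $c_0>0$, holds at all $X_n$ and therefore on $V_1$ and $V_2$. Every solution is orthogonal to $\xi$ and $\eta$, so $\mathcal F=\{0\}$. The set $D=[0,X_1]$ gives the warm start $x_1$. We also have
$$a_n|\langle x_n,\xi\rangle|\le\sigma_n,\qquad b_n|\langle x_n,\eta\rangle|\le\sigma_n. \tag{3.6}$$

*Part 3: the algorithm produces this trajectory.* Suppose that the current iterate is $x_n$. Let $V_j$ be the set having $X_{n+1}$ among its generators, and let $V_{j'}$ be the other set, so that $x_n\in V_{j'}$. The $n$th $\ell^2$-coordinate vanishes on $V_j$. Thus there is $c\in(0,1]$, independent of $n$ and $\kappa$, with
$$c\sigma_n\le\operatorname{dist}(x_n,V_j)\le s_n\le4\sigma_n.$$
Choose $\kappa=c^2/168$. By (3.6),
$$\|w_n-x_n\|\le\kappa\sigma_n,\qquad\|v_{j',n}-x_n\|\le\kappa\sigma_n,\qquad\|u_{j',n}-x_n\|\le2\kappa\sigma_n.$$
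Since $5\kappa^2<c^2$, Step 4 selects $j_n=j$.

Consider the linear functional $\ell(v)=\langle x_0-x_n,v\rangle$. We have $Q_n=V_j\cap\{\ell\le0\}$ and
$$\ell(X_m)=\frac{R_n^2-\langle Y_n,Y_m\rangle}{1+R_n^2}.$$
By (3.5), $\ell$ vanishes at $0$ and $X_{n+1}$, and it has a positive lower bound on the other generators of $V_j$. So, for some constant $K_n$, the inequality $\operatorname{dist}(v,[0,X_{n+1}])\le K_n\ell(v)$ holds at every generator, and hence on $V_j$. It follows that $Q_n=[0,X_{n+1}]$ and $P_{Q_n}x_0=x_{n+1}$.

It remains to check that $x_{n+1}\in C_n$. Put $\bar v=P_{V_j}x_n$ and $\bar u=\alpha_nx_n+a_n\bar v$. By (2.1),
$$\|\bar v-x_{n+1}\|^2\le s_n^2-c^2\sigma_n^2,\qquad\|\bar u-x_{n+1}\|\le s_n.$$
Also $\|v_n-\bar v\|\le\kappa\sigma_n$. By (3.6) and $\|\bar v-x_n\|\le4\sigma_n$,
$$\|u_n-\bar u\|\le\|v_n-\bar v\|+\kappa a_n|\langle\bar v,\xi\rangle|\le6\kappa\sigma_n.$$
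Consequently,
$$\|u_n-x_{n+1}\|^2+\|v_n-x_{n+1}\|^2\le2s_n^2-c^2\sigma_n^2+2(48\kappa+36\kappa^2)\sigma_n^2\le2s_n^2.$$

The algorithm therefore generates $\{x_n\}$. Since $\langle x_0,x_n\rangle=(1+R_n^2)^{-1}$ is bounded away from zero, $0$ is not a weak cluster point. ∎

For the standard start, we use the following *test problem*. Let $H=U_i=V_j=\mathbb R^4$, $N=M=2$, $x_0=x_1=0$ and $0<\kappa\le1/400$. For $x=(x^1,\dots,x^4)$, put $r_l(x)=\max\{1-x^l,0\}$ and
$$S_jx=x+\kappa r_j(x)e_j,\qquad f_i(x,y)=\frac{\kappa\,\big(r_{i+2}(y)^2-r_{i+2}(x)^2\big)}{2\rho(1-\kappa)}.$$
Then $z_{i,n}=x_n+\kappa r_{i+2}(x_n)e_{i+2}$. Moreover $\mathcal F=[1,\infty)^4$, so every solution has norm at least $2$. Evaluating each $r_l$ at $x_n$, write
$$\varphi_n=\sqrt{r_1^2+r_2^2},\quad\psi_n=\sqrt{r_3^2+r_4^2},\quad p_n=\kappa a_n\max\{r_1,r_2\},\quad q_n=\kappa b_n\max\{r_3,r_4\}.$$

**Lemma 3.5.** *For the test problem with any control sequences, $x_n\in[0,\infty)^4$ and*
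$$\|x_{n+1}\|^2\le\|x_n\|^2+p_n^2+q_n^2. \tag{3.7}$$
*If $\|x_n\|^2\ge3$, then*
$$\varphi_{n+1}\le\varphi_n-\frac{p_n}{40}+2q_n,\qquad\psi_{n+1}\le\psi_n-\frac{q_n}{40}+2p_n. \tag{3.8}$$

*Proof.* Drop the index $n$, and let $j\in\{1,2\}$ and $l\in\{3,4\}$ be the selected coordinates. Then $r_j=\max\{r_1,r_2\}$, $r_l=\max\{r_3,r_4\}$ and $C_n=\{v:\langle\nu,v-x\rangle\ge\delta\}$, where
$$\nu=pe_j+(1+a)qe_l,\qquad\delta=\tfrac12\big(p^2+(1+a^2)q^2\big)\in\big[\tfrac14\|\nu\|^2,\tfrac12\|\nu\|^2\big].$$
By the optimality conditions, $x_{n+1}$ is a nonnegative combination of $x$ and $\nu$. This proves the first assertion by induction. If $\nu=0$, the iterate does not move. If $x=0\ne\nu$, then $x_{n+1}=\delta\nu/\|\nu\|^2$, and (3.7) holds.

Now let $x,\nu\ne0$. If $p>0$, then $x^j=\min\{x^1,x^2\}<1$. If $q>0$, then $x^l=\min\{x^3,x^4\}<1$. Hence
$$0\le\langle\nu,x\rangle\le\min\big\{\|\nu\|\|x\|/\sqrt2,\ p+(1+a)q\big\}.$$
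Let $\nu^\perp$ be the component of $\nu$ orthogonal to $x$. Then $\mu:=\delta/\|\nu^\perp\|^2\in[\frac14,1]$. The point $x'=x+\mu\nu^\perp$ lies on the boundaries of both $C_n$ and $Q_n$, and
$$\|x'\|^2-\|x\|^2=\|x'-x\|^2=\mu\delta\le p^2+q^2.$$
This proves (3.7).

Suppose that $\|x\|^2\ge3$. Then $x'=(1-\mu\langle\nu,x\rangle/\|x\|^2)x+\mu\nu$ has nonnegative coefficients, so $x_{n+1}=x'$. For $r=(r_1,r_2,0,0)$, we have $\langle r,x\rangle\le2r_j$, and thus
$$\langle r,\nu^\perp\rangle\ge r_jp-\tfrac23r_j(p+2q)=\tfrac13r_j(p-4q).$$
Using $p\le\kappa r_j$ and $\varphi/\sqrt2\le r_j\le\varphi$, we obtain
$$\begin{aligned}\varphi_{n+1}^2\le\|x'-x-r\|^2&\le\varphi^2-\tfrac16r_jp+\tfrac83r_jq+p^2+q^2\\&\le\varphi^2-\tfrac1{20}\varphi p+3\varphi q+q^2\le\big(\varphi-\tfrac p{40}+2q\big)^2.\end{aligned}$$
For $r'=(0,0,r_3,r_4)$, we similarly have
$$\langle r',\nu^\perp\rangle\ge\tfrac13r_l\big((1+a)q-2p\big)\ge\tfrac13r_l(q-4p),$$
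and the same calculation gives the bound on $\psi_{n+1}$. ∎

**Theorem 3.6.** *In each of the following cases, $\kappa$ can be chosen so that the iterates of the test problem satisfy $\|x_n\|^2\le7/2$ for all $n$. In particular, they have no cluster point in $\mathcal F$.*

(a) *$\Gamma_\infty<\infty$, and the algorithm is run with suitable $\alpha_n'\in(0,\alpha_n]$ and $\beta_n'\in(0,\beta_n]$.*

(b) *The given sequences have bounded variation, $\sum_n\min\{a_n,b_n\}^2<\infty$, and the algorithm is run with these sequences.*

*Proof.* In either run, let $m$ be the first index with $\|x_m\|^2\ge3$. If there is none, the conclusion holds. Otherwise $\|x_m\|^2\le3+2\kappa^2$ by (3.7), and it suffices to arrange that
$$\sum_{n\ge m}(p_n^2+q_n^2)\le\tfrac14. \tag{3.9}$$
Throughout, $r_l\le1$ and $\varphi_n,\psi_n\le\sqrt2<3/2$.

(a) Take $t$ from Lemma 2.3(b), and replace $t_n$ by $t_{\max\{n,L\}}$. Define $\varepsilon_n\ge0$ by
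$$\varepsilon_n^2=\kappa^2a_n^2t_n^2+\kappa^2b_n^2(1-t_n)^2+(t_{n+1}-t_n)^2.$$
The terms with $n<L$ sum to at most $\kappa^2L$, and the others are bounded by a tail of the original energy. Choosing first $L$ and then $\kappa$, we can make $\kappa+\sum\varepsilon_n^2$ arbitrarily small.

Define the parameters recursively along the run by
$$\gamma_n=(\varphi_n-3t_n)^+,\qquad\gamma_n'=(\psi_n-3(1-t_n))^+,$$
$$1-\alpha_n'=\max\Big\{a_n,\frac{\gamma_n}{2\varphi_n}\Big\},\qquad1-\beta_n'=\max\Big\{b_n,\frac{\gamma_n'}{2\psi_n}\Big\},$$
with $0/0=0$. These parameters lie in the required intervals. They do not depend on how ties are broken, because a different choice only interchanges coordinates $1,2$ or coordinates $3,4$.

The quantities $p_n,q_n$ of this run satisfy
$$\kappa\gamma_n/3\le p_n\le3\varepsilon_n+\kappa\gamma_n,\qquad\kappa\gamma_n'/3\le q_n\le3\varepsilon_n+\kappa\gamma_n'. \tag{3.10}$$
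Put $\theta=\kappa/120$. We claim that
$$\gamma_{n+1}\le(1-\theta)\gamma_n+7\varepsilon_n,\qquad n\ge m.$$
If $t_n\le\frac12$, then $\gamma_n'=0$, so $q_n\le\kappa b_n\le2\varepsilon_n$. The claim then follows from (3.8) and (3.10). If $t_n>\frac12$, then $\varphi_{n+1}-3t_{n+1}\le\sqrt2-\frac32+3\varepsilon_n$, and the claim again holds.

By convexity, $\gamma_{n+1}^2\le(1-\theta)\gamma_n^2+49\varepsilon_n^2/\theta$. Summing gives
$$\theta^2\sum_{n\ge m}\gamma_n^2\le2\theta+49\sum_n\varepsilon_n^2.$$
The same bound holds for $\gamma_n'$ by symmetry. By (3.10), the sum in (3.9) is at most an absolute constant times $\kappa+\sum\varepsilon_n^2$. This proves (a).

(b) Put $J_n=\kappa(a_n\varphi_n^2+b_n\psi_n^2)\in[0,4\kappa]$ and $\tau_n=|a_{n+1}-a_n|+|b_{n+1}-b_n|$. We have
$$p_n\le\kappa a_n\varphi_n\le\sqrt2p_n,\qquad q_n\le\kappa b_n\psi_n\le\sqrt2q_n.$$
Squaring (3.8), we find for $n\ge m$ that
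$$J_{n+1}-J_n\le-\big(\tfrac1{20}-8\kappa\big)(p_n^2+q_n^2)+12p_nq_n+2\kappa\tau_n.$$
Since $\min\{p_n,q_n\}\le\kappa\min\{a_n,b_n\}$,
$$12p_nq_n\le\tfrac1{100}(p_n^2+q_n^2)+3600\kappa^2\min\{a_n,b_n\}^2.$$
Therefore
$$\tfrac1{50}\sum_{n\ge m}(p_n^2+q_n^2)\le4\kappa+2\kappa\sum_n\tau_n+3600\kappa^2\sum_n\min\{a_n,b_n\}^2,$$
and (3.9) holds for small $\kappa$. ∎

**Corollary 3.7.** *For arbitrary $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, the following are equivalent.*

(a) *$\Gamma_\infty=\infty$.*

(b) *With these sequences, Algorithm 3.1 converges strongly to $P_{\mathcal F}x_0$ for every admissible problem and every warm start.*

(c) *With the standard start, Algorithm 3.1 converges strongly to $P_{\mathcal F}x_0$ for every admissible problem and all control sequences $\alpha_n'\in(0,\alpha_n]$, $\beta_n'\in(0,\beta_n]$.*

*Proof.* The energy increases with $a_n$ and $b_n$. By Lemma 2.3, condition (a) is therefore preserved when $\alpha_n,\beta_n$ are decreased. Thus Theorem 3.3 shows that (a) implies (b) and (c). Theorems 3.4 and 3.6(a) give the converses. ∎

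**Corollary 3.8.** *Let $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ have bounded variation. With these sequences and the standard start, Algorithm 3.1 converges strongly to $P_{\mathcal F}x_0$ for every admissible problem if and only if $\Gamma_\infty=\infty$. For such sequences, this condition is equivalent to $\sum_n\min\{1-\alpha_n,1-\beta_n\}^2=\infty$.*

*Proof.* Divergence of the series implies $\Gamma_\infty=\infty$ by Lemma 2.3. This implies convergence by Theorem 3.3, which in turn implies divergence of the series by Theorem 3.6(b). ∎

**Remark 3.9.** Under (1.1), the terms $A_nB_n\ge a_n^2b_n^2$ are bounded away from zero. Hence Theorem 3.3 contains [1, Theorem 3.5], and no positive lower bound on $\beta_n$ is needed.

One case is not settled here. For a single fixed pair of sequences that is not of bounded variation, used only with the standard start, we have proved that (1.3) is sufficient, but we do not claim that it is necessary.

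## 4. EXAMPLES

**Example 4.1** (The order of the parameters matters). Fix integers $1\le n_1<n_2<\cdots$. At $n=n_k$, let $(a_n,b_n)=(\frac12,4^{-k})$ for odd $k$ and $(a_n,b_n)=(4^{-k},\frac12)$ for even $k$. At the $l$th remaining index, let $a_n=b_n=4^{-l}$. Then $\sum\min\{a_n,b_n\}^2<\infty$, while
$$\Gamma_\infty=\infty\iff\sum_k\frac1{n_{k+1}-n_k}=\infty. \tag{4.1}$$

Indeed, for odd $k$,
$$1=t_{n_k}+\sum_{n=n_k}^{n_{k+1}-1}(t_{n+1}-t_n)+(1-t_{n_{k+1}}),$$
and a symmetric identity holds for even $k$. By the Cauchy–Schwarz inequality, the terms of $\mathcal E_\infty(t)$ indexed by $[n_k,n_{k+1}]$ sum to at least $1/(n_{k+1}-n_k+8)$. Each index belongs to at most two such intervals.

Conversely, interpolate linearly between $t_{n_k}=0$ for odd $k$ and $t_{n_k}=1$ for even $k$. This potential has finite energy when the series in (4.1) converges. Lemma 2.3 now gives (4.1).

So (1.3) also contains a condition of the quasi-cyclic type used in [10]. It holds for $n_k=k^2$ and fails for $n_k=k^3$, although the two sequences of pairs are rearrangements of each other. Hence no condition $\sum_n\Phi(\alpha_n,\beta_n)=\infty$ with $\Phi\ge0$ can replace (a) in Corollary 3.7.

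**Example 4.2** (Different subsets matter). Use the parameters of Example 4.1 with $n_k=k^3$, and suppose that all $U_i$ and $V_j$ equal one set $C$. We show that $x_n\to x^*$ from every warm start.

For $n\ge2$, we have $x_n\in C$ and $v_n=w_n$. At an index with $a_n=b_n=\tau$, the point $v=x_n+\tau(x^*-x_n)$ lies in $Q_n$. It also lies in $C_n$, because
$$v_n-v=\tau(z_n-x^*),\qquad u_n-v=\tau(S_{j_n}w_n-x^*).$$
Thus $\|x_{n+1}-x_0\|^2\le\|x_n-x_0\|^2+\tau d^2$, and (3.3) gives $s_n\le d\sqrt\tau$.

The steps at these indices are therefore summable. Since also $s_{n_k}\to0$, we get $x_{n_{k+1}}-x_{n_k}\to0$. By (3.1), $g(x_{n_k})\to0$ along odd $k$, hence along all $k$, and $h_{n_k}\to0$ along even $k$. Lemma 3.2 gives $x_n\to x^*$.

These parameters thus always succeed on a common subset. By Theorem 3.4, they fail for some warm start when the subsets differ.

**Example 4.3** (The exponent in (3.4) is sharp). Given $n$, put $\varepsilon=(4n)^{-1/4}$. In $\mathbb R^3$, take $x_0=x_1=0$, $V_1=\{x:x^3=0\}$, $S_1=I$, and $f_i=0$ on
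$$U_i=\{x:\varepsilon x^i+\sqrt{1-\varepsilon^2}\,x^3\ge\varepsilon\},\qquad i=1,2.$$
Then $d=\sqrt2$. For the selected index $i$, which maximizes $r_i(x_k)=\max\{1-x_k^i,0\}$, we have
$$h_k=\varepsilon r_i(x_k),\qquad v_k-x_k=b_k\varepsilon^2r_i(x_k)e_i,\qquad u_k-x_k=a_k(v_k-x_k).$$
The proof of (3.7), carried out in the plane $V_1$ with $p=0$ and $q\le\varepsilon^2$, gives $\|x_{k+1}\|^2\le\|x_k\|^2+\varepsilon^4$. Hence $\|x_k\|\le\frac12$ for $k\le n$, and
$$\min_{k\le n}h_k\ge\tfrac12(4n)^{-1/4}.$$
For constant parameters, $\Gamma_n$ has order $n$. The exponent $1/4$ in (3.4) therefore cannot be increased.
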